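# Fractional Passivity Characterizes Online Feedback Optimization of Networks without Timescale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Feedback Optimization (OFO) steers a plant to an optimal steady state by running a gradient flow on measured outputs. Several sufficient conditions allow the controller to be arbitrarily fast. We give a condition that is also necessary when the guarantee is required for *networks*: finitely many plants from a given family, each with its own time constant and gain, coupled by an arbitrary smooth strongly convex input cost and convex input constraints. We consider smooth, incrementally exponentially stable nonlinear plants with compact convex input sets and convex steady-state costs. All their networks converge to the optimum if and only if the measured gradients are passive with respect to one common fractional derivative of the input. The admissible derivatives form a triangle, whose vertices correspond to three classical notions of passivity, and no smaller closed set suffices. If the condition fails, some network has a periodic orbit. For networks of a stable linear plant with nonzero steady-state gain, we also find the exact regularization threshold over all convex output costs of given smoothness.

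**Keywords:** online feedback optimization, timescale separation, passivity, stable laws

## 1. Introduction

OFO uses an optimization algorithm as a feedback controller [2]. It needs only the steady-state sensitivity of the plant and reacts to unmeasured disturbances. Its standard stability proofs require the controller to be much slower than the plant [3, 4]. This limits performance and presupposes a bound on the plant's time constant.

Bianchi and Dörfler [1] showed that the requirement can sometimes be dropped. Their dominance condition is invariant under a rescaling of the plant's time and gives stability at every gain. It tolerates convex input constraints and can be enforced by regularization, at the price of suboptimality. They later gave another sufficient condition for monotone plants [5]. Yousefi and Simpson-Porco [6] remove timescale separation by adding a model-based estimator. For linear plants, integral quadratic constraints give sufficient tests at a given gain [7].

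These results leave two questions open. Which scaling-invariant stability conditions exist for the gradient controller? How much regularization is unavoidable?

*Contributions:* We answer both questions for guarantees that remain valid when several plants, with unrelated time constants and gains, share a convex input cost.

- For incrementally exponentially stable nonlinear plants (Assumption 1), Theorem 1 shows that such a guarantee holds exactly when the plants satisfy a common fractional passivity inequality. The inequalities are indexed by a triangle, whose vertices correspond to equilibrium-independent passivity [12], counterclockwise dynamics [13] and δ-passivity [14].
- Proposition 1 shows that no proper closed subset of the triangle suffices. The explicit condition of [1] implies the inequality at one vertex.
- For linear plants, Theorem 2 also allows convex costs that couple the outputs. It gives the exact regularization threshold and shows that quadratic costs are the worst case.

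Sufficiency applies in particular to a single plant. Necessity uses several copies of the plants, and we do not claim it for one fixed loop.

Our inequalities are limits of O'Shea–Zames–Falb multiplier inequalities [8]. For scalar linear systems they are of the off-axis circle type [9]. The closest converse result is due to Kharitenko and Scherer [10]. They proved that the discrete-time Zames–Falb test for a linear plant becomes exact when identical copies are allowed; without copies it is not exact [11]. We borrow their idea of realizing a dual certificate by phase-shifted copies. Here the plants are nonlinear, and the main new step is that scaling invariance reduces the infinite-dimensional multiplier class to two parameters. We also use convex interpolation [16, 17] and a continuation argument in the style of [15]. The linear result is related to convex-hull tests for heterogeneous networks [18].

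Section 2 states the problem and Section 3 proves the characterization. Section 4 treats coupled output costs, Section 5 gives examples, and Section 6 concludes.

### 1.1. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $H^1$ is the space of signals with $v,\dot v\in L^2(\mathbb R)$. We set $v_\tau(t)=v(t-\tau)$ and $\hat v(\omega)=\int v(t)e^{-j\omega t}dt$. In estimates, $c$ and $C$ are positive constants that may change from line to line.

If $M(-\omega)=\overline{M(\omega)}$ and $|M(\omega)|\le C(1+\omega^2)$, then

$$\mathcal B_M(v,z)=\frac1{2\pi}\int_{\mathbb R}\big(M(\omega)\hat v(\omega)\big)^*\hat z(\omega)\,d\omega$$

is a continuous real bilinear form on $H^1$. For bounded $M$ it is continuous on $L^2$. We abbreviate $\mathcal B_{\nu,\theta}=\mathcal B_{M_{\nu,\theta}}$, where

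$$M_{\nu,\theta}(\omega)=|\omega|^\nu e^{j\theta\operatorname{sgn}\omega},$$

and we define the triangle

$$\mathcal T=\Big\{(\nu,\theta):\ 0\le\nu\le2,\ \ 0\le\theta\le\tfrac\pi2\min\{\nu,2-\nu\}\Big\}.$$

Let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification. A *Lévy exponent* is a function

$$M(\omega)=\Pi(\{\infty\})+jb\omega+\int_{\mathbb R}\Big(1-e^{-j\omega\tau}-\frac{j\omega\tau}{1+\tau^2}\Big)\frac{1+\tau^2}{\tau^2}\,\Pi(d\tau),\tag{1}$$

where $b\in\mathbb R$ and $\Pi$ is a finite nonnegative measure on $\bar{\mathbb R}$. The integrand equals $\omega^2/2$ at $\tau=0$ and is bounded by $C(1+\omega^2)$. Thus $M$ is continuous and $\operatorname{Re}M\ge0$. Moreover, $\operatorname{Re}M\equiv0$ only if $\Pi=0$.

**Lemma 1** (Lévy–Khintchine formula and strictly stable laws [19, §§8, 14]).

(a) If $M$ is a Lévy exponent and $t\ge0$, then $e^{-tM}$ is the Fourier transform of a nonnegative measure of mass at most one.

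(b) The nonzero Lévy exponents satisfying $M(r\omega)=r^\nu M(\omega)$ for some real $\nu$ and all $r>0$ are exactly the positive multiples of $M_{\nu,\theta}$ with $(\nu,|\theta|)\in\mathcal T$.

In (b), continuity excludes $\nu<0$ and makes $M$ constant when $\nu=0$. The case $\nu>0$ is the classification of strictly stable laws.

**Lemma 2** (Zames–Falb inequality). Let $\phi$ be proper, closed and convex, with $0\in\partial\phi(0)$. Let $v,\xi\in L^2$ satisfy $\xi(t)\in\partial\phi(v(t))$ almost everywhere. For every Lévy exponent $M$ and $\varepsilon>0$,

$$\mathcal B_{M/(1+\varepsilon M)}(v,\xi)\ge0.$$

If $v,\xi\in H^1$, then also $\mathcal B_M(v,\xi)\ge0$.

*Proof.* Normalize $\phi(0)=0$, so that $0\le\phi(v)\le v^\top\xi$. Then $\langle v,\xi\rangle\ge0$ and $\langle v-v_\tau,\xi\rangle\ge\int(\phi(v)-\phi(v_\tau))=0$. By Lemma 1(a),

$$(1+\varepsilon M)^{-1}=\int_0^\infty e^{-t}e^{-t\varepsilon M}dt$$

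is the transform of a nonnegative measure $p$ of mass at most one. The first form therefore equals $\varepsilon^{-1}\langle v-p*v,\xi\rangle\ge0$. The second claim follows by dominated convergence. ∎

We also use a standard fact [20, Ch. III]. Let $D\succ0$, let $\phi$ be proper, closed and convex, and let $w\in L^2_{\rm loc}$. The inclusion $D\dot u+\partial\phi(u)\ni w$ has a unique solution from each point of $\operatorname{dom}\phi$. Along it, $\phi(u)$ is absolutely continuous and

$$\dot u^\top D\dot u+\tfrac{d}{dt}\phi(u)=w^\top\dot u\quad\text{a.e.}\tag{2}$$

Existence and uniqueness persist under Lipschitz perturbations.

## 2. OFO for networks with arbitrary timescales

A *unit* consists of a plant

$$\dot x=f(x,u),\qquad y=g(x),$$

an input set $\mathcal U$, and a cost $\Phi(u,y)$. Let $\bar x(u)$ be the steady state, $h=g\circ\bar x$ the steady-state output map, and $\tilde\Phi(u)=\Phi(u,h(u))$ the steady-state cost. OFO replaces $\nabla\tilde\Phi$ by the *measured gradient*

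$$F(x,u)=\nabla_u\Phi(u,g(x))+\nabla h(u)^\top\nabla_y\Phi(u,g(x)),$$

which satisfies $F(\bar x(u),u)=\nabla\tilde\Phi(u)$.

**Assumption 1.** The set $\mathcal U$ is nonempty, compact and convex. The maps $h,\Phi$ are $C^1$, the maps $f,F$ are $C^2$, and $\tilde\Phi$ is convex on $\mathcal U$. There are $\ell,\lambda>0$ such that any two trajectories with inputs in $\mathcal U$ satisfy

$$|x(t)-x'(t)|\le\ell e^{-\lambda t}|x(0)-x'(0)|+\ell\int_0^te^{-\lambda(t-\sigma)}|u(\sigma)-u'(\sigma)|\,d\sigma.\tag{3}$$

Inequality (3) holds for stable linear plants, and for contracting plants that are Lipschitz in the input.

Let $\mathcal P$ be a family of units, possibly with a single member. A *network* over $\mathcal P$ consists of:

- finitely many units from $\mathcal P$, with repetitions allowed;
- time constants $T_i>0$ and gains $\alpha_i>0$;
- a strongly convex cost $\rho$ of the stacked input $u$, with Lipschitz gradient;
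- a nonempty closed convex set $\mathcal V\subseteq\prod_i\mathcal U_i$.

The goal is to reach the unique minimizer $u^\star$ of $\sum_i\tilde\Phi_i(u_i)+\rho(u)$ over $\mathcal V$. The closed loop is

$$T_i\dot x_i=f_i(x_i,u_i),\qquad\dot u_i=-\alpha_i\big(F_i(x_i,u_i)+\xi_i\big),\qquad\xi\in\nabla\rho(u)+N_{\mathcal V}(u),\tag{4}$$

where $N_{\mathcal V}$ is the normal cone. In the coordinates $u_i/\sqrt{\alpha_i}$, this is the usual OFO gradient flow, projected on the tangent cone, with gain one.

We call the network *stable* if, on every bounded set of initial states with $u(0)\in\mathcal V$, the state $\zeta=(x,u)$ satisfies

$$|\zeta(t)-\zeta^\star|\le Ce^{-ct}|\zeta(0)-\zeta^\star|,\qquad\zeta^\star=(\bar x(u^\star),u^\star).$$

The constants may depend on the network and on the bounded set. Timescale separation asks that the products $\alpha_iT_k$ be small. We ask when every network over $\mathcal P$ is stable.

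## 3. An exact condition for stability without timescale separation

### 3.1. Main idea

For $v,w\in H^1$, define the shift correlation

$$k_{v,w}(\tau)=\langle v-v_\tau,w\rangle.$$

In (4), the signal $-(F+\dot u/\alpha)$ is a subgradient of a convex function at $u$. As in Lemma 2, a sustained oscillation therefore requires $u$ and $F+\dot u/\alpha$ to have a nonpositive shift correlation. We will show conversely that a strictly negative one produces an oscillating network.

Correlations add across units, so they form a convex cone. Changing the time constants dilates $\tau$. If the cone contains no negative function, we can separate it from the negative functions, and a fixed-point argument makes the separating functional homogeneous under dilation.

To make this precise, let $X\cong\mathbb R\times C(\bar{\mathbb R})$ be the Banach space of functions

$$k(\tau)=\frac{a\tau+\tau^2\beta(\tau)}{1+\tau^2},\qquad a\in\mathbb R,\quad\beta\in C(\bar{\mathbb R}).$$

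Here $a=k'(0)$. Call $k$ *negative* if $a=0$ and $\beta<0$ on $\bar{\mathbb R}$. Each $k_{v,w}$ belongs to $X$, because it is $C^2$, vanishes at zero, and tends to $\langle v,w\rangle$ at $\pm\infty$.

For $r>0$, the dilation $(S_rk)(\tau)=k(r\tau)$ is bounded on $X$, since it maps $(a,\beta)$ to

$$\Big(ra,\ \frac{r^2(1+\tau^2)\beta(r\tau)+r(1-r^2)a\tau}{1+r^2\tau^2}\Big).$$

A change of variable gives

$$S_rk_{v,w}=r\,k_{v(r\cdot),\,w(r\cdot)}.\tag{5}$$

**Lemma 3.** Let $\mathcal K\subset X$ be a convex cone invariant under all $S_r$. Suppose that $k'(0)$ takes both signs on $\mathcal K$ and that $\mathcal K$ has no negative element. Then there are $\nu,\theta$ with $(\nu,|\theta|)\in\mathcal T$ such that $\mathcal B_{\nu,\theta}(v,w)\ge0$ whenever $k_{v,w}\in\mathcal K$.

*Proof.* Let $\mathcal C$ be the cone of continuous linear functionals that are nonnegative on $\mathcal K$ and on $\{(0,\beta):\beta\ge0\}$. The convex cone $\mathcal K+\{(0,\beta):\beta>0\}$ has nonempty interior and does not contain zero. By the Hahn–Banach theorem, $\mathcal C\ne\{0\}$.

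Each $\Lambda\in\mathcal C$ has the form $\Lambda(k)=ba+\int\beta\,d\Pi$ with $\Pi\ge0$. Testing on two fixed elements of $\mathcal K$ with $a=\pm1$ gives $|b|\le C\,\Pi(\bar{\mathbb R})$. Put $k_0=\tau^2/(1+\tau^2)$, so that $\Lambda(k_0)=\Pi(\bar{\mathbb R})$. Then

$$\mathcal C_1=\{\Lambda\in\mathcal C:\Lambda(k_0)=1\}$$

is nonempty, convex and weak\* compact.

We now use a fixed-point argument of Krein–Rutman type. On $\mathcal C_1$ we have $\Lambda(S_rk_0)\ge\min\{1,r^2\}$. Hence

$$\Gamma_r\Lambda=\frac{\Lambda\circ S_r}{\Lambda(S_rk_0)}$$

defines continuous self-maps of $\mathcal C_1$, with $\Gamma_r\Gamma_{r'}=\Gamma_{rr'}$. By the Schauder–Tychonoff theorem, each has a nonempty compact set of fixed points. For $r=2^{1/2^n}$, $n=0,1,\dots$, these sets are nested, so they share a point $\Lambda$. Define $\nu$ by $2^\nu=\Lambda(S_2k_0)$. Then $\Lambda\circ S_r=r^\nu\Lambda$ whenever $\log_2r$ is a dyadic rational.

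Let $M$ be the nonzero Lévy exponent (1) associated with $(b,\Pi)$. The Plancherel and Fubini theorems give $\Lambda(k_{v,w})=\mathcal B_M(v,w)$ for all $v,w\in H^1$. By (5), $\Lambda(S_rk_{v,w})=\mathcal B_{M(r\cdot)}(v,w)$. Thus $M(r\omega)=r^\nu M(\omega)$ for a dense set of $r$, and by continuity for all $r>0$. Lemma 1(b) completes the proof. ∎

### 3.2. Main result

Fix $e\in\mathcal U$ and a smooth, compactly supported $v$ with $e+v(t)\in\mathcal U$. Apply the input $e+v$ to the plant, initially at rest at $\bar x(e)$, and set

$$z=F(x,e+v)-F(\bar x(e),e).$$

We call $(v,z)$ an *excursion*. By (3), $z\in H^1$.

**Definition 1** (Fractional passivity). For $(\nu,\theta)\in\mathcal T$, a unit is *$(\nu,\theta)$-passive* if $\mathcal B_{\nu,\theta}(v,z)\ge0$ for every excursion around every $e\in\mathcal U$.

Changing the time constant to $T$ multiplies this form by $T^{1-\nu}$, so the property is scaling-invariant.

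**Theorem 1.** Let $\mathcal P$ be a family of units, each satisfying Assumption 1. The following are equivalent.

(i) No network over $\mathcal P$ has a nonconstant periodic solution.

(ii) Every network over $\mathcal P$ is stable.

(iii) There is one pair $(\nu,\theta)\in\mathcal T$ for which every unit of $\mathcal P$ is $(\nu,\theta)$-passive.

Clearly (ii) implies (i). We prove the other two implications.

*Proof of (i)⇒(iii).* Let $\mathcal K$ be the convex cone generated by the functions $k_{v,w}$ with $w=z+\dot v/\alpha$. Here $\alpha>0$ is arbitrary, and $(v,z)$ is an excursion of any unit run with any time constant. By (5), $\mathcal K$ is invariant under dilations.

We first show that $\mathcal K$ has no negative element. Suppose that a finite sum $k=\sum_ic_ik_{v_i,w_i}$, with $c_i>0$, is negative. Then $k'(0)=0$ and $k(\tau)\le-c\min\{1,\tau^2\}$.

*Step 1: periodic excursions.* Let all $v_i$ be supported in $[-R,R]$, and let $v_i^P$ be their periodic extensions with period $P>4R$. By (3), each plant has a unique periodic response. Let $w_i^P$ be the corresponding signal, and put

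$$k^P(\tau)=\sum_ic_i\int_0^P\big(v_i^P(t)-v_i^P(t-\tau)\big)^\top w_i^P(t)\,dt=\sum_ic_i\int_{\mathbb R}\big(v_i(t)-v_i(t-\tau)\big)^\top w_i^P(t)\,dt.$$

The inputs $v_i^P$ and $v_i$ agree on $(-P+R,P-R)$. By (3), the supremum of $|w_i^P-w_i|$ over $[-P/2-R,P/2+R]$ tends to zero as $P\to\infty$. Derivatives in $\tau$ fall on $v_i$, so $k^P-k\to0$ in $C^2[-P/2,P/2]$.

Multiplying all $1/\alpha_i$ by a common factor changes $(k^P)'(0)$ affinely, with slope $\sum_ic_i\|\dot v_i\|^2/\alpha_i>0$. A factor tending to one therefore restores $(k^P)'(0)=0$. We make this adjustment and fix $P$ so large that

$$k^P(\tau)\le-c\min\{1,\tau^2\},\qquad|\tau|\le P/2.\tag{6}$$

*Step 2: phase-shifted copies.* Take $N_i=\lceil nc_i\rceil$ copies of the $i$th periodic trajectory, shifted by the multiples of $P/N_i$. Let $U(t)$ stack their inputs, and let $\Xi(t)$ stack their signals $-(F+\dot u/\alpha_i)$.

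Since $(k^P)'(0)=0$, we have $n^{-1}\int_0^P\Xi^\top\dot U\to0$ as $n\to\infty$. A second common adjustment of the gains, by a factor tending to one, makes this integral exactly zero. Then $r(t)=\int_0^t\Xi^\top\dot U$ is periodic. Define

$$\Delta(t,\tau)=r(t-\tau)-r(t)-\Xi(t)^\top\big(U(t-\tau)-U(t)\big).$$

We have $\Delta(t,0)=0$ and

$$\partial_\tau\Delta(t,\tau)=\big(\Xi(t)-\Xi(t-\tau)\big)^\top\dot U(t-\tau).$$

After multiplication by $P/n$, the right side is a combination of Riemann sums. It converges to $-(k^P)'(\tau)+(k^P)'(0)=-(k^P)'(\tau)$. The convergence is uniform in $(t,\tau)$, and so is that of the $\tau$-derivative, because each $w_i^P$ is $C^1$. Since $\partial_\tau\Delta(t,0)=0$, (6) gives, for a fixed large $n$,

$$\Delta(t,\tau)\ge c\tau^2\qquad\text{for all }t\text{ and }|\tau|\le P/2.\tag{7}$$

*Step 3: the coupling cost.* Set $\xi=\Xi-\mu U$ and $r_0=r-\frac\mu2|U|^2$. All these functions are Lipschitz and periodic. For small $\mu>0$ and large $L$, (7) thus implies

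$$r_0(t')-r_0(t)-\xi(t)^\top\big(U(t')-U(t)\big)\ge\tfrac1{2L}|\xi(t')-\xi(t)|^2\qquad\text{for all }t,t'.\tag{8}$$

This is the interpolation condition of [16, 17]. For completeness, consider the $1/L$-strongly convex function

$$\Psi(\eta)=\max_{t'}\Big\{\eta^\top U(t')-r_0(t')+\tfrac1{2L}|\eta-\xi(t')|^2\Big\}.$$

By (8), the maximum at $\eta=\xi(t)$ is attained at $t'=t$. Hence $U(t)\in\partial\Psi(\xi(t))$. The convex conjugate $\Psi^*$ has an $L$-Lipschitz gradient, and $\nabla\Psi^*(U(t))=\xi(t)$.

The cost $\rho=\Psi^*+\frac\mu2|\cdot|^2$ is therefore admissible and satisfies $\nabla\rho(U)=\Xi$. Taking $\mathcal V$ to be the product of the input sets, the copies form a nonconstant periodic solution of (4). This contradicts (i).

*Step 4: the multiplier.* If $\langle\dot v,z\rangle\ge0$ for every excursion, then (iii) holds with $(1,\pi/2)$. Otherwise,

$$k_{v,w}'(0)=\langle\dot v,z\rangle+\|\dot v\|^2/\alpha$$

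takes both signs on $\mathcal K$. Lemma 3 then provides $\nu,\theta$ with $(\nu,|\theta|)\in\mathcal T$ such that

$$\mathcal B_{\nu,\theta}(v,z)+\frac{\sin\theta}{\pi\alpha}\int_0^\infty\omega^{\nu+1}|\hat v|^2d\omega\ge0$$

for all excursions and all $\alpha>0$. Letting $\alpha\to0$ gives $\theta\ge0$. Letting $\alpha\to\infty$ gives (iii). ∎

*Proof of (iii)⇒(ii).* Stack the units and absorb the time constants into $f$. The stacked unit satisfies Assumption 1 and is $(\nu,\theta)$-passive.

Translate $\zeta^\star$ to zero. Move the constant $F(0,0)$ into $\nabla\rho$, so that $F(0,0)=0$. Let $\phi$ equal $\rho-\rho(0)$ on $\mathcal V$ and $+\infty$ elsewhere. Then $\phi$ is $\mu$-strongly convex for some $\mu>0$, and $0\in\partial\phi(0)$.

The passivity inequality extends to every $v\in H^1$ that vanishes for $t\le0$ and takes values in $\mathcal V$. Indeed, cutting off and mollifying $v$ gives admissible inputs that converge in $H^1$. By (3), their responses converge in $L^2$ and are bounded in $H^1$, so they converge weakly in $H^1$.

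By (3), the origin and the given bounded set of initial plant states lie in a compact set $\mathcal X$ that is invariant under all admissible inputs. With $D=\operatorname{diag}(\alpha_i^{-1}I)$ and $\gamma\in[0,1]$, consider on $\mathcal X\times\mathcal V$ the system

$$\dot x=f(x,u),\qquad D\dot u+\partial\phi(u)\ni-\gamma z,\qquad z=F(x,u).\tag{9}$$

For $\gamma=1$ this is (4). All constants below are independent of $\gamma$ and of the solution.

*Step 1: short-time estimates.* Convexity gives $\frac{d}{dt}\frac12u^\top Du+\phi(u)\le-\gamma u^\top z$. Together with Grönwall's inequality, this yields the first bound in

$$|\zeta(t+\sigma)|\le Ce^{C\sigma}|\zeta(t)|\quad(\sigma\ge0),\qquad\int_{t+1}^{t+2}|\dot u|^2\le C|\zeta(t)|^2.\tag{10}$$

It also yields $\phi(u(t'))\le C|\zeta(t)|^2$ for some $t'\in[t,t+1]$. Integrating (2) over $[t',t+2]$ gives the second bound.

*Step 2: comparison with a trajectory from rest.* Suppose that a solution of (9) is square integrable. Put $\delta=|\zeta(0)|$ and $E=\delta+\|\zeta\|$. Steps 2–4 prove that $E\le C\delta$.

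Let $\chi$ be smooth and nondecreasing, with $\chi=0$ for $t\le1$ and $\chi=1$ for $t\ge2$. By (10), $\|\chi z\|_{H^1}\le CE$. Let $v$ solve

$$D\dot v+\partial\phi(v)\ni-\gamma\chi z,\qquad v=0\ \text{ for }t\le0.\tag{11}$$

Let $\tilde x$ be the plant's response to $v$ from rest, and put $\tilde z=F(\tilde x,v)$ and $d=\tilde z-\chi z$.

The forcing terms in (9) and (11) differ only on $[0,2]$, where they are $O(\delta)$. Strong monotonicity of $\partial\phi$ and (3) give $|u-v|+|x-\tilde x|\le C\delta e^{-ct}$ for $t\ge0$. Using also (2), we obtain

$$\|v\|_{H^1}+\|d\|_{H^1}\le CE,\qquad\|d\|\le C\delta,\qquad E\le C(\delta+\|v\|).\tag{12}$$

*Step 3: low frequencies.* Put $J^2=\frac1{2\pi}\int\min\{1,\omega^2\}|\hat v|^2d\omega$, so that $\|v-v_\tau\|\le(2+|\tau|)J$. Compare $v$ with the constant input $v(t)$ in (3), and let the initial time tend to $-\infty$:

$$|\tilde x(t)-\bar x(v(t))|\le C\int_0^\infty e^{-c\tau}|v(t-\tau)-v(t)|\,d\tau.$$

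Hence $\|\tilde z-F(\bar x(v),v)\|\le CJ$. Convexity of the steady-state cost gives $v^\top F(\bar x(v),v)\ge0$. Pairing (11) with $v$, we find

$$\mu\|v\|^2\le-\gamma\langle v,\chi z\rangle\le C\|v\|(J+\delta).$$

By (12),

$$E\le C(J+\delta).\tag{13}$$

*Step 4: the passivity estimate.* We claim that, for some $p\in(0,1]$ depending only on $\nu$,

$$J^2\le C\delta^pE^{2-p}.\tag{14}$$

Suppose first that $\nu<2$. Let $M_\varepsilon=M_{\nu,\theta}/(1+\varepsilon M_{\nu,\theta})$. Lemma 2, applied to $\phi-\frac\mu2|\cdot|^2$ and (11), gives

$$\frac1\pi\int_0^\infty\Big(\mu\operatorname{Re}M_\varepsilon\,|\hat v|^2+\omega\operatorname{Im}M_\varepsilon\;\hat v^*D\hat v\Big)d\omega\le-\gamma\,\mathcal B_{M_\varepsilon}(v,\chi z).$$

Both terms in the integrand are nonnegative. As $\varepsilon\to0$, their sum has a limit of at least $c\min\{1,\omega^2\}|\hat v|^2$. This follows from the first term if $\theta<\pi/2$, and from the second if $(\nu,\theta)=(1,\pi/2)$. Fatou's lemma and $\mathcal B_{\nu,\theta}(v,\tilde z)\ge0$ imply

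$$cJ^2\le|\mathcal B_{\nu,\theta}(v,d)|\le\|v\|_{H^1}\|d\|^p\|d\|_{H^1}^{1-p},\qquad p=\min\{1,2-\nu\}.$$

The last step is Hölder's inequality in frequency. Now (12) gives (14).

Suppose next that $\nu=2$, so that $\mathcal B_{2,0}(v,z)=\langle\dot v,\dot z\rangle$. Apply strong monotonicity to (9) at times $t$ and $t+\varepsilon$. Multiply by $\chi/\varepsilon^2$, integrate, and let $\varepsilon\to0$:

$$\int\chi\big(\mu|\dot u|^2+\gamma\dot u^\top\dot z\big)\le\frac12\int\dot\chi\,\dot u^\top D\dot u\le C\delta^2.\tag{15}$$

Let $(x^\circ,z^\circ)$ be the response from rest to $u^\circ=\chi u$. Then $|x^\circ-x|\le C\delta e^{-ct}$. Since $F$ is $C^2$,

$$|\dot z^\circ-\dot z|\le C\delta e^{-ct}(1+|\dot u|)\qquad(t\ge2).$$

By (10) and compactness, the integrals of $|\dot u|^2$ over unit intervals in $[1,\infty)$ are uniformly bounded. Thus $\dot z^\circ-\dot z$ has $L^2(2,\infty)$ norm at most $C\delta$. On $[1,2]$, the derivatives of $u,z,u^\circ,z^\circ$ all have $L^2$ norm $O(\delta)$. Therefore

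$$\int\chi\,\dot u^\top\dot z\ge\langle\dot u^\circ,\dot z^\circ\rangle-C\delta E\ge-C\delta E.$$

By (15), $\|\dot u^\circ\|^2\le C\delta E$. Since $J\le\|\dot u^\circ\|+\|v-u^\circ\|\le\|\dot u^\circ\|+C\delta$, (14) holds with $p=1$.

In both cases, (13), (14) and $\delta\le E$ give $E\le C\delta$.

*Step 5: continuation in $\gamma$.* Call $\gamma$ good if all solutions of (9) are square integrable. The value zero is good by strong convexity and (3).

For a good $\gamma$, the bound $E\le C\delta$ and (10) give $|\zeta(t)|\le C|\zeta(\sigma)|$ whenever $\sigma\le t$. Hence

$$t|\zeta(t)|^2\le C\int_0^t|\zeta|^2\le C|\zeta(0)|^2.$$

So there is $t_0$, independent of the good $\gamma$, with $|\zeta(t_0)|\le\frac14|\zeta(0)|$.

By monotonicity and Grönwall's inequality, solutions for $\gamma$ and $\gamma'$ with the same initial state differ at time $t_0$ by at most $C|\gamma-\gamma'||\zeta(0)|$. Every $\gamma'$ within a fixed distance of a good value therefore satisfies $|\zeta(t_0)|\le\frac12|\zeta(0)|$. It gives exponential stability and is itself good. Finitely many such steps reach $\gamma=1$. ∎

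**Remark 1.** The proof of (iii)⇒(ii) works for any $D\succ0$. If $\nu<2$, compactness and $C^2$ regularity serve only to make $f$ and $F$ Lipschitz. When $f$ and $F$ are globally Lipschitz, the proof therefore allows $\mathcal U=\mathbb R^m$ and gives global exponential stability.

**Remark 2.** Suppose that $\mathcal P$ contains a slack variable, meaning a unit with $F\equiv0$ and $\mathcal U=[-1,1]$. Then Theorem 1 remains true when all units must use a common gain. Indeed, for $\alpha\ge\max_i\alpha_i$,

$$k_{v,\,z+\dot v/\alpha_i}=k_{v,\,z+\dot v/\alpha}+(\alpha/\alpha_i-1)\,k_{v,\,\dot v/\alpha}.$$

The last term is generated by slack variables with gain $\alpha$. The construction of the periodic solution changes the gains only by common factors.

### 3.3. On fractional passivity

At the vertices of $\mathcal T$, Definition 1 gives input–output forms of known properties.

| $(\nu,\theta)$ | Inequality | Property |
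|---|---|---|
| $(0,0)$ | $\langle v,z\rangle\ge0$ | equilibrium-independent passivity [12] |
| $(1,\pi/2)$ | $\langle\dot v,z\rangle\ge0$ | $v\mapsto-z$ is counterclockwise [13] |
| $(2,0)$ | $\langle\dot v,\dot z\rangle\ge0$ | δ-passivity [14] |

The explicit condition of [1, Cor. 2] leads to the first vertex. Its constants do not change when a linear term in $u$ is added to the cost, so it applies around every $e$. With $V_u=\frac12|v|^2$, it provides a function $V_x\ge0$, vanishing at rest, such that

$$\dot V_x\le-\mu_1V_x+\vartheta_1V_u,\qquad-v^\top z\le-\mu_2V_u+\vartheta_2V_x,\qquad\vartheta_1\vartheta_2<\mu_1\mu_2.$$

Integration along an excursion gives $\langle v,z\rangle\ge(\mu_2-\vartheta_1\vartheta_2/\mu_1)\int V_u\ge0$.

Regularizing a unit by $\frac\mu2|u|^2$ replaces $z$ by $z+\mu v$. By Theorem 1, this makes all networks stable exactly when, for one point of $\mathcal T$, every excursion of the unregularized units satisfies

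$$\mathcal B_{\nu,\theta}(v,z)\ge-\mu\,\mathcal B_{\nu,\theta}(v,v).$$

The next result shows that the fractional orders cannot be omitted.

**Proposition 1.** Let $(\nu_0,\theta_0)$ be an interior point of $\mathcal T$, and let $\varepsilon>0$. There is a $(\nu_0,\theta_0)$-passive unit satisfying Assumption 1 that is $(\nu,\theta)$-passive only if $\theta=\theta_0$ and $|\nu-\nu_0|<\varepsilon$. Consequently, no proper closed subset can replace $\mathcal T$ in Theorem 1.

*Proof.* We place four units side by side. The resulting unit is $(\nu,\theta)$-passive exactly when all four are.

*Fixing $\theta$.* Let $Z$ be a stable scalar transfer function with $Z(\infty)=1$ and $Z(0)>0$. Take $y=(Z(s)-1)u$, $\Phi=\frac12(u+y)^2$ and $\mathcal U=[-1,1]$. Then $z=Z(0)Z(s)v$. The unit is $(\nu,\theta)$-passive exactly when $\operatorname{Re}(e^{-j\theta}Z(j\omega))\ge0$ for all $\omega>0$.

Choose $Z=(s+a)/(s+1)$, with $a>1$ such that its minimum phase is $\theta_0-\pi/2$. This unit is passive exactly for $\theta\le\theta_0$. Next choose $Z=(s+b)^2/(s+1)^2$, with $0<b<1$ such that its maximum phase is $\theta_0+\pi/2$. This unit is passive exactly for $\theta\ge\theta_0$.

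*Fixing $\nu$.* Write $[v]_\nu^2=\frac1{2\pi}\int|\omega|^\nu|\hat v|^2d\omega$, which is log-convex in $\nu$. Consider a unit with inputs $(u_1,u_2)\in[-1,1]\times[-R,R]$ and cost $\frac12u_1^2+\frac12(u_2+y)^2$. Suppose that $y$ is driven only by $u_1$ and that $h\equiv0$. Then

$$\mathcal B_{\nu,\theta}(v,z)=\cos\theta\,\big([v_1]_\nu^2+[v_2]_\nu^2\big)+\mathcal B_{\nu,\theta}(v_2,y).$$

The unit is passive if $[y]_\nu\le2\cos\theta\,[v_1]_\nu$ for all excursions. It is not passive for any $\theta$ if $[y]_\nu>2[v_1]_\nu$ for one excursion around zero and $R\ge\|y\|_{H^1}$. To see this, let $v_2$ approximate in $H^1$ the signal with transform $-\frac12e^{-j\theta\operatorname{sgn}\omega}\hat y$. The form then tends to a value at most $[v_1]_\nu^2-\frac14[y]_\nu^2<0$.

Let $\sigma\ge0$ be smooth and positive exactly on $(1/8,1)$. For a large integer $n$, define two plants by

$$q=\frac{s}{(1+s)^2}u_1,\qquad y^+=\sigma(q)\sin(nq),\qquad n\dot y^-=-y^-+\sigma(q).$$

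Both satisfy (3) and have $h\equiv0$. For $0\le\nu\le2$ we have $\|q\|_{H^1}\le[v_1]_\nu$. Moreover, $\|y^+\|\le C\|q\|$ and $\|\dot y^+\|\le Cn\|\dot q\|$, while $\|y^-\|\le C\|q\|$ and $\|\dot y^-\|\le C\|q\|/n$. Log-convexity gives

$$[y^\pm]_\nu\le C_0n^{\pm\nu/2}[v_1]_\nu,\tag{16}$$

with $C_0$ independent of $n$ and $\nu$.

These bounds are attained up to a uniform constant. Take $v_1=\cos t$ on $[0,K]$, cut off smoothly over the adjacent unit intervals. During the burst, $q$ approaches $\frac12\cos t$.

- For $y^+$, fix a large $K$. For large $n$, $[y^+]_2\ge cn$ and $[y^+]_4\le Cn^2$. Log-convexity gives $[y^+]_\nu\ge cn^{\nu/2}[v_1]_\nu$.
- For $y^-$, take $K=n$. Then $[v_1]_\nu^2\le Cn$, $y^-\ge c$ on $[n/2,n]$, and $|\hat y^-|\le\int\sigma(q)\le Cn$. At least half of $\|y^-\|^2\ge cn$ therefore lies at frequencies $|\omega|\ge c/n$. Hence $[y^-]_\nu\ge cn^{-\nu/2}[v_1]_\nu$.

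Use the outputs $y=2C_0^{-1}\cos\theta_0\,n^{\mp\nu_0/2}y^\pm$. By (16), both units are $(\nu_0,\theta_0)$-passive. If $|\nu-\nu_0|\ge\varepsilon$, one of the two test excursions has $[y]_\nu\ge cn^{\varepsilon/2}[v_1]_\nu$. Choosing $n$, and then $R$, large enough excludes all these orders. ∎

## 4. Coupled output costs

For linear plants, we can also let an arbitrary convex cost couple the outputs. Consider a plant with Hurwitz state matrix, strictly proper transfer matrix $G$, and $H=G(0)\ne0$. Take finitely many copies $y_i=G(T_is)u_i$ and the cost $\rho(u)+\psi(y)$. The controller is

$$\dot u_i=-\alpha_i\big(H^\top\nabla_{y_i}\psi(y)+\xi_i\big),\qquad\xi\in\nabla\rho(u)+N_{\mathcal V}(u).\tag{17}$$

For given $\mu,L>0$, we allow every $\mu$-strongly convex $\rho$ with Lipschitz gradient, every convex $\psi$ with $L$-Lipschitz gradient, and every nonempty closed convex $\mathcal V$. Define

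$$\kappa(G)=\inf_{q\ge0,\ c\in\mathbb C,\ \operatorname{Re}c>0}\ \ \sup_{\omega>0}\ \frac{|(1+jq)H-c\,G(j\omega)|^2}{4\operatorname{Re}c}.\tag{18}$$

This is a convex minimization in three real variables.

**Theorem 2.**

(i) If $\mu>L\kappa(G)$, the optimum is globally exponentially stable under (17), for every number of copies and all time constants, gains, allowed costs and constraints.

(ii) If $\mu<L\kappa(G)$, there is a nonconstant periodic solution for some network with at most eight copies, allowed quadratic costs, a common gain and no constraints.

*Proof.* (i) Choose $q,c$ and $\mu_0<\mu$ so that the supremum in (18) is at most $\mu_0/L$. Regard all copies as one unit, with transfer matrix $\mathbf G=\operatorname{diag}G(T_is)$, steady-state gain $\mathbf H$, and cost $\frac{\mu_0}2|u|^2+\psi(y)$. The remaining coupling cost $\rho-\frac{\mu_0}2|u|^2$ is strongly convex.

Along an excursion, let $y$ and $\eta$ be the deviations of the output and of $\nabla\psi$. Then $z=\mu_0v+\mathbf H^\top\eta$. Recenter $\psi$ so that $\eta=\nabla\psi(y)$ and $\nabla\psi(0)=0$. The function $\psi_0=\psi^*-\frac1{2L}|\cdot|^2$ is convex, and $\eta\in\partial\psi_0^*(y-\eta/L)$. Lemma 2, with the exponent $|c|M_{1,\arg c}$, gives

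$$\operatorname{Re}\int_0^\infty\omega\,\big(c(\mathbf G\hat v-\hat\eta/L)\big)^*\hat\eta\,d\omega\ge0.$$

Put $\theta=\arctan q$. Subtracting this nonnegative quantity, we obtain

$$\frac{\pi\,\mathcal B_{1,\theta}(v,z)}{\cos\theta}\ge\int_0^\infty\omega\Big(\mu_0|\hat v|^2+\operatorname{Re}\big[\big(((1+jq)\mathbf H-c\mathbf G)\hat v\big)^*\hat\eta\big]+\frac{\operatorname{Re}c}{L}|\hat\eta|^2\Big)d\omega.$$

The integrand is nonnegative by the choice of $\mu_0$. The unit is thus $(1,\theta)$-passive, and Remark 1 applies.

(ii) Let $\mathcal K\subset\mathbb C^2$ be the convex cone generated by

$$(a,b)=\big(\mu|v|^2+(Hv)^*\eta,\ \ |\eta|^2/L-(G(j\omega)v)^*\eta\big),$$

where $\omega>0$ and $v,\eta$ are complex vectors. We claim that $\mathcal K$ meets the convex cone

$$\Omega=\{(a,b):\operatorname{Re}a<0,\ \operatorname{Im}a<0,\ b\in(-\infty,0)\}.$$

Otherwise there is $(c_1,c)\ne0$ such that $\operatorname{Re}(\bar c_1a+\bar cb)$ is nonnegative on $\mathcal K$ and nonpositive on $\Omega$. The second property gives $\operatorname{Re}c_1,\operatorname{Im}c_1,\operatorname{Re}c\ge0$. The first gives

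$$|c_1H-cG(j\omega)|^2\le\frac{4\mu}{L}\operatorname{Re}c_1\operatorname{Re}c\qquad(\omega>0).$$

If the right side were zero, the limits $\omega\to\infty$ and $\omega\to0$ would force $c_1=c=0$. So it is positive. Normalizing $\operatorname{Re}c_1=1$ gives $\kappa(G)\le\mu/L$, a contradiction.

By Carathéodory's theorem for cones, some $(a,b)\in\Omega$ is a sum of at most four generators, with data $(\omega_i,v_i,\eta_i)$. Set $T_i=\omega_i$, stack $v$ and $\eta$, and put $y=\mathbf G(j)v$. Since $a\ne0$, we have $v\ne0$. Define

$$\alpha=-\frac{|v|^2}{\operatorname{Im}a}>0,\qquad\xi=-(j/\alpha+\mu)v-\mathbf H^\top\eta.$$

Then $v^*\xi=-\operatorname{Re}a>0$ and $y^*\eta=|\eta|^2/L-b>|\eta|^2/L$. The Hermitian matrices

$$R=\mu I+\frac{\xi\xi^*}{v^*\xi},\qquad Q=\frac{\eta\eta^*}{y^*\eta}$$

satisfy $R\succeq\mu I$, $0\preceq Q\preceq LI$, $Rv=\mu v+\xi$ and $Qy=\eta$. Hence $jv=-\alpha(Rv+\mathbf H^\top Qy)$, so the input $ve^{jt}$ and output $ye^{jt}$ solve the complex closed loop.

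Assign the real and imaginary parts to two sets of copies. The real representations of $R$ and $Q$ are symmetric and obey the same bounds, so they are the Hessians of the required costs. ∎

For these networks, general convex costs and constraints thus have the same threshold as unconstrained quadratic costs.

## 5. Examples

### 5.1. First-order plants

Let $\dot x=-x+u$ and $y=x$, with a smooth convex local cost $\Phi=\psi(y)$. Along an excursion around $e$, we have $v=(x-e)+\dot x$. The term containing $\dot x$ integrates to zero, so

$$\langle v,z\rangle=\int(x-e)^\top\big(\nabla\psi(x)-\nabla\psi(e)\big)dt\ge0.$$

By Theorem 1, every network of such units is stable, however small the strong convexity of $\rho$.

The answer changes when $\psi$ couples outputs with different time constants. For $G=1/(1+s)$, the choice $q=0$, $c=2$ in (18) gives $1/8$. For any other choice, the limits $\omega\to\infty$ and $\omega\to0$ bound the supremum below by

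$$\frac{\max\{1,(\operatorname{Re}c-1)^2\}}{4\operatorname{Re}c}\ge\frac18.$$

The exact threshold is therefore $\mu=L/8$. For comparison, [1, Cor. 2] with the Lyapunov function $|x-u|^2$ requires $\mu>L$ even for one plant.

### 5.2. A resonant plant

The linear example in [1, §5.1] has $G(s)=10/(s^2+2s+101)$. With the cost $\frac\mu2u^2+y^2$,

$$z=\Big(\mu+\frac{k}{s^2+2s+101}\Big)v,\qquad k=\frac{200}{101}.$$

The minimum of $\operatorname{Re}(101-\omega^2+2j\omega)^{-1}$ is $-1/(4+4\sqrt{101})$. The unit is thus $(0,0)$-passive exactly when

$$\mu\ge\mu^\star=\frac{k}{4+4\sqrt{101}}\approx0.0448.$$

Above this value, Theorem 1 covers all its networks. Here a single loop already shows that the threshold is sharp. By the Routh–Hurwitz criterion, the unconstrained loop with this cost is asymptotically stable exactly when

$$2\mu^2\alpha^2+(4\mu-k)\alpha+202>0,$$

and this holds for all $\alpha>0$ exactly when $\mu>\mu^\star$.

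The value $\mu=0.02$ printed in the arXiv version of [1] gives instability for $112\le\alpha\le2263$. The bound $0.0198$ quoted for that example appears to be a numerical slip; it does not affect the main theorem of [1].

## 6. Conclusion and research directions

Under Assumption 1, OFO is stable for all networks, time constants and gains exactly when the units share a fractional passivity property. The whole triangle of properties is needed, in the sense that no proper closed subset suffices. For linear plants, the same multipliers give the exact regularization threshold over convex output costs.

Three questions remain open. We have no bound on the size of the oscillating network in the nonlinear case. Convenient state-space tests for noninteger orders are also missing. Finally, it would be useful to extend the characterization to nonlinear plants whose outputs are coupled by the cost.
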